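\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf y}}
\newcommand{\ws}{w^\star}
\newcommand{\thetas}{\theta^\star}
\newcommand{\zs}{z^\star}
\newcommand{\wbar}{\overline w^{m,k}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
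\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Iterative regularization without shrinkage\\ for convex regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the early-stopped Chambolle--Pock iteration for linear models with an arbitrary convex regularizer, when the data carry both Gaussian and worst case noise.
The stability bound of Molinari, Massias, Rosasco and Villa is driven by the initial distance to a saddle-point and by the Euclidean norm of the noise.
We prove that, if the first iterates are left out of the average, the initial distance is forgotten at the speed of the noiseless algorithm, while the norm of the Gaussian noise is replaced by a local complexity.
We also compute the exact low-noise risk for every regularizer. In that limit, the new residual bound is tight on every instance, up to a universal constant.
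As a consequence, early stopping can beat Tikhonov regularization at its best parameter: by a factor $\log(p/s)$ in squared error for sparse recovery, where it attains the oracle rate under restricted isometry, and by a factor $\sqrt n$ for total variation denoising.
\end{abstract}

\section{Introduction}
An estimator for an over-parametrized linear model has to select one solution among many, and has to keep the noise under control.
Tikhonov regularization does both by adding a convex penalty $J$ to the empirical risk.
Iterative regularization runs an algorithm that converges to the $J$-minimal interpolator, and stops it early \citep{engl}.
For strongly convex $J$, gradient descent on the dual problem is such an algorithm \citep{matet}.

For a general convex $J$, \citet{source} proposed the algorithm of \citet{cp} and proved that it is stable.
If the noise has norm at most $\delta$, the Lagrangian gap and the squared residual of the average of the first $k$ iterates are $O(1/k+\delta+\delta^2k)$.
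Estimates of this form have since been obtained with preconditioning and inexact proximal steps \citep{molinari22}, with repeated use of the data \citep{vega}, and for other data fidelities and Banach spaces \citep{mirciu}.

These estimates have two limitations.
First, they see the noise only through its norm. For $n$ independent errors of variance $\nu^2$ one has $\delta\approx\nu\sqrt n$, however simple the solution is.
Second, the term $1/k$ plays the same role as the shrinkage of a penalized estimator.
An analysis containing it can hope to match Tikhonov regularization, but cannot explain why iterative methods are often more accurate.
Removal of shrinkage has been proved for Bregman dynamics with the $\ell_1$ norm, under an irrepresentable condition which confines the whole path to the true support \citep{osher}.

In this paper we remove both limitations, for every convex $J$ and without changing the iteration. We only discard the first iterates before averaging.
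Our main result, Theorem~\ref{thm:main}, transfers any convergence rate that the noiseless algorithm has on a ball to the noisy algorithm, down to an \emph{effective} noise level that can be far smaller than $\nu\sqrt n$.
It contains the theorem of \citet{source} up to universal constants.
Theorem~\ref{thm:low} identifies the low-noise risk as $\nu^2$ times the statistical dimension of an explicit cone, and shows that the effective noise level is the right quantity.
Stochastic noise and matching lower bounds were both left open by \citet{source}.
We then treat sparse recovery and total variation.
Related work is reviewed in Appendix~\ref{app:related}, and the proofs are in Appendices~\ref{app:cp} and~\ref{app:proofs}.

\medskip
\noindent{\bf Notation.}
The letters $C,c$ denote positive universal constants, whose values may change from line to line.
The Euclidean norm is $\nor{\cdot}$, and $\Pi_K$ is the projection onto a closed convex set $K$.
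For a real random variable, $\nor{Y}_{L^2}=(\E Y^2)^{1/2}$.
The $i$-th column of a matrix $\X$ is $\X_i$, and $\X_I$, $v_I$ are restrictions to an index set $I$.

\section{Explicit regularization, early stopping and shrinkage}\label{sec:shrink}
Let $\X\in\R^{n\times p}$, $\Y\in\R^n$, and let $J\colon\R^p\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous.
We want to solve
\begin{equation}\label{pb}
\min_{w\in\R^p}J(w)\quad\text{s.t.}\quad\X w=\Y,
\end{equation}
but only observe $\Y+e$. The Tikhonov estimator is
\begin{equation}\label{tik}
w^{(\lambda)}\in\argmin_w\ \tfrac12\nor{\X w-\Y-e}^2+\lambda J(w).
\end{equation}
Its optimality condition reads $\X w^{(\lambda)}-\Y-e=\lambda\theta$ with $-\X^\top\theta\in\partial J(w^{(\lambda)})$.
A value of $\lambda$ large enough to suppress the noise therefore also displaces the signal, by $\lambda$ times a dual vector. We call this displacement shrinkage.

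A primal-dual method accumulates residuals in a dual variable, through the update $\theta_t=\theta_{t-1}+\sigma(\X w_t-\Y-e)$. Hence its averages satisfy
\begin{equation}\label{avg}
\wbar:=\frac1{k-m}\sum_{t=m+1}^kw_t,\qquad
\X\wbar-\Y-e=\frac{\theta_k-\theta_m}{\sigma(k-m)}.
\end{equation}
For $m=0$ and $\theta_0=0$ this has the Tikhonov form, with $\lambda=1/(\sigma k)$.
For $m=\lfloor k/2\rfloor$, the part of the dual variable due to the signal can cancel in the difference.
The difficulty is that the noisy dual variable need not settle: each step adds $-\sigma e$, and the accumulated displacement can be much larger than the noiseless limit itself.
Our analysis shows that the cancellation takes place nonetheless.

\section{Problem setting and algorithm}
Let $\cL(w,\theta)=J(w)+\ip{\theta}{\X w-\Y}$.
As in \citet{source}, our standing assumption is that $\cL$ has a saddle-point.
The saddle-points form a closed convex product set $\cZ=\cW\times\Theta$, where $\cW$ is the solution set of \eqref{pb} and, for any $\ws\in\cW$,
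\[
\Theta=\{\theta\in\R^n:-\X^\top\theta\in\partial J(\ws)\}.
\]
We call the elements of $\Theta$ certificates.

\subsection{Algorithm and noise model}
Fix step-sizes $\sigma,\tau>0$ with $\sigma\tau\nor{\X}_{\rm op}^2<1$, and deterministic $w_0$ and $\theta_0=\theta_{-1}$. The iteration is
\begin{equation}\label{cp}
\begin{cases}
w_{t+1}=\prox_{\tau J}\big(w_t-\tau\X^\top(2\theta_t-\theta_{t-1})\big),\\
\theta_{t+1}=\theta_t+\sigma(\X w_{t+1}-\Y-e).
\end{cases}
\end{equation}
We write $z_t=(w_t,\theta_t)$, or $z_t(e)$ to display the noise. The exact iterates are $z_t(0)$.
The output is the average $\wbar$ in \eqref{avg}. The noise is
\begin{equation}\label{noise}
e=\xi+b,\qquad \xi\sim\mathcal N(0,\nu^2\mathrm{Id}),\qquad\nor b\le\delta,
\end{equation}
where $b$ may depend on $\xi$. Taking $\nu=0$ gives the model of \citet{source}.

\subsection{Proximal point form}
Let $Q=\tau^{-1}\mathrm{Id}-\sigma\X^\top\X$, which is positive definite, and let $M=\mathrm{diag}(Q,\sigma^{-1}\mathrm{Id})$. Set
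\[
\nor z_M^2=\ip{w}{Qw}+\frac{\nor\theta^2}\sigma,\qquad d(z)=\min_{z'\in\cZ}\nor{z-z'}_M.
\]
For $t\ge1$ we have $z_{t+1}(0)=Sz_t(0)$, where $S(w,\theta)=(w^+,\theta^+)$ is given by
\[
w^+=\prox_{\tau J}\big(w-\tau\X^\top(\theta+\sigma(\X w-\Y))\big),\qquad
\theta^+=\theta+\sigma(\X w^+-\Y).
\]
The map $S$ is a proximal point step in the metric $M$ (\citealp{heyuan}; see Appendix~\ref{app:cp}).
So it is nonexpansive, its fixed point set is $\cZ$, and each of its orbits converges to a point of $\cZ$ \citep{rock}.
We denote by $z^\infty=(w^\infty,\theta^\infty)$ the limit of the exact iterates.

\section{Theoretical analysis}
We first define the quantities in which errors and noise are measured.
We then describe the exact case, state the stability theorem, show that it is sharp, and give two examples.

\subsection{Measures of optimality and of noise}
Following \citet{source}, we evaluate a point $w$ by its residual $\nor{\X w-\Y}$ on the \emph{exact} data, and by its Lagrangian gap at a certificate $\theta\in\Theta$,
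\[
D_\theta(w):=J(w)-J(\ws)+\ip\theta{\X w-\Y}\ge0.
\]
The gap is convex in $w$ and does not depend on $\ws\in\cW$. It equals $\cL(w,\theta)-\cL(\ws,\theta')$ for every $\theta'$, and it is the Bregman divergence of $J$ for the subgradient $-\X^\top\theta$.

For $T>0$ and $\theta\in\Theta$, define the \emph{effective size} $\Omega_T(\theta,e)\ge0$ of a noise vector by
\begin{equation}\label{Omega}
\Omega_T(\theta,e)^2:=\sup_w\Big\{2\ip e{\X w-\Y}-\nor{\X w-\Y}^2-\frac2TD_\theta(w)\Big\}.
\end{equation}
This is an offset complexity \citep{liang}, localized by the gap. By Lemma~\ref{lem:omega},
\begin{equation}\label{Omegadist}
\Omega_T(\theta,e)\le\frac{\dist(\theta-Te,\Theta)}T\le\nor e.
\end{equation}
Thus noise that merely moves one certificate to another is not counted.
For low complexity regularizers $\Theta$ typically has small codimension, and most of the noise is of this kind.

\subsection{Exact case}
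Given $\zs\in\cZ$ and $r\ge0$, let
\[
\cB_r=\{z:\nor{z-\zs}_M\le2r\},\qquad
\Theta_r=\{\theta\in\Theta:\nor{\theta-\thetas}\le2\sqrt\sigma\,r\}.
\]
We describe the speed of the exact algorithm by an integer $N\ge1$ and a number $\varepsilon\ge0$ such that
\begin{equation}\label{rate}
d(S^Nz)\le\tfrac14d(z)+\varepsilon\qquad\text{for all }z\in\cB_r.
\end{equation}
This places no restriction on the problem, since \eqref{rate} always holds with $\varepsilon=2r$.
In fact, for every $\varepsilon>0$ it holds for some $N$: the continuous functions $d(S^N\cdot)$ decrease to zero, and by Dini's theorem they do so uniformly on compact sets.
The case $\varepsilon=0$ is linear convergence.

\subsection{Inexact case}
Let $R^2=\nor{w_0-\ws}^2/\tau+\nor{\theta_0-\thetas}^2/\sigma$.
For $\nu=0$, and up to factors depending on $\sigma\tau\nor\X_{\rm op}^2$, the stability result of \citet{source} is
\begin{equation}\label{old}
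D_{\thetas}(\overline w^{0,k})\lesssim\frac{\Delta_0^2}k,\qquad
\nor{\X\overline w^{0,k}-\Y}^2\lesssim\frac{\Delta_0^2}{\sigma k},\qquad
\Delta_0=R+\sqrt\sigma\,k\delta.
\end{equation}
The following theorem is proved in Appendix~\ref{app:main}. The choice $j=1$, $r=R$ is always allowed in it, and may be assumed on a first reading.

\begin{theorem}[Stability]\label{thm:main}
Let the noise satisfy \eqref{noise}, let $\zs\in\cZ$, and let $1\le j\le m\le k/2$ be integers. Let
\begin{equation}\label{radius}
r\ge\nor{z_j(0)-\zs}_M+R\sqrt{(j-1)/k},
\end{equation}
and let $N,\varepsilon$ satisfy \eqref{rate}. Define
\[
\omega=\sup_{\theta\in\Theta_r}\nor{\Omega_{256\sigma k}(\theta,\xi)}_{L^2},\qquad
\Delta=2^{-\lfloor(m-j)/N\rfloor}\,r+\varepsilon+\sqrt\sigma\,k\,(\delta+\omega).
\]
Then
\begin{equation}\label{new}
\E\nor{\X\wbar-\Y}^2\le\frac{C\Delta^2}{\sigma k^2},\qquad
\E D_{\thetas}(\wbar)\le\frac{C\Delta(\Delta+r)}k.
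\end{equation}
Moreover, there is a deterministic $\theta^\circ\in\Theta_r$, not depending on $b$, such that
\begin{equation}\label{newgap}
\E D_{\theta^\circ}(\wbar)\le\frac{C\Delta^2}k.
\end{equation}
\end{theorem}

We call $\omega$ the effective noise level. It depends on $k$ and never exceeds $\nu\sqrt n$.

\begin{corollary}[Early stopping]\label{cor:stop}
Let $m=\lfloor k/2\rfloor$.
\begin{enumerate}
\item[(i)] If $\nu=0$ and $k\asymp1/\delta$, then $\nor{\X\wbar-\Y}=O(\delta)$ and $D_{\thetas}(\wbar)=O(\delta)$ as $\delta\to0$.
\item[(ii)] If $\nu=0$, there is a stopping time $k=o(1/\delta)$ for which $\nor{\X\wbar-\Y}=O(\delta)$ and $D_{\theta^\infty}(\wbar)=o(\delta)$.
\item[(iii)] Suppose that \eqref{rate} holds with $r=R$ and $\varepsilon=0$. If $\bar\delta>0$ and $k$ satisfy $\delta+\omega\le\bar\delta$ and $k\ge2N\log_2\big(2+R/(\sqrt\sigma\bar\delta)\big)$, then
\[
\E\nor{\X\wbar-\Y}^2\le C\bar\delta^2,\qquad\E D_{\theta^\circ}(\wbar)\le C\sigma k\bar\delta^2.
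\]
\end{enumerate}
\end{corollary}

In case (iii), a logarithmic number of iterations brings the residual down to the effective noise level, with no shrinkage term left.

\begin{remark}
Take $\nu=0$, $j=m=1$, $r=R$ and $\varepsilon=2R$. Then $R\le\Delta\le3\Delta_0$.
The first iterate can be put back in the average, because Lemma~\ref{lem:basic} gives $D_{\thetas}(w_1)\le R^2/2$ and $\sqrt\sigma\nor{\X w_1-\Y}\le2R$.
So Theorem~\ref{thm:main} recovers \eqref{old}, with an additional factor $1/k$ in the squared residual.
That factor alone is elementary: it follows from \eqref{avg} and the bound on the dual iterates in \citet{source}.
The substance of the theorem is the decay of the term $R$, obtained together with the replacement of $\nu\sqrt n$ by $\omega$.
\end{remark}

\begin{remark}
Condition \eqref{rate} concerns only the noiseless map on a ball.
The noisy iterates need not stay in this ball, or near it.
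In Section~\ref{sec:sparse} its dual radius is of order $\sqrt s$, whereas the noise accumulated in the dual update has norm of order $\sqrt{n/\log(\mathrm ep/s)}$ at the stopping time.
\end{remark}

\noindent{\bf Proof sketch.}
Subtracting the random part of the dual variable turns \eqref{cp} into the exact iteration for a linearly perturbed $J$.
Over a block of steps, the effect of this perturbation is controlled by \eqref{Omega} (Lemma~\ref{lem:window}).
At the start of each block the perturbation is $\E\theta_t-\theta_t$, a nonlinear function of the same noise that drives the block.
This function is $\sigma t$-Lipschitz, so it is dominated by $\sigma t\xi$ in the convex order, and $\Omega_T^2$ is convex.
It follows that $(w_t,\E\theta_t)$ stays near $\cB_r$, and that its distance to $\cZ$ halves every $N$ steps, up to an error of order $\varepsilon+\sqrt\sigma k\omega$.

\subsection{Low-noise limit and sharpness}
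Consider the closed convex cone
\[
\cC=\{v\in\R^n:\ip v{\theta-\theta^\infty}\ge0\ \text{ for all }\theta\in\Theta\}.
\]
Its statistical dimension \citep{amelunxen} is $\mathfrak d(\cC)=\E\nor{\Pi_\cC g}^2$, where $g\sim\mathcal N(0,\mathrm{Id})$.
If $\theta^\infty$ is in the relative interior of $\Theta$, then $\cC$ is a subspace and $\mathfrak d(\cC)$ is the codimension of $\Theta$.
The next result needs no assumption beyond the existence of a saddle-point.

\begin{theorem}[Exact low-noise risk]\label{thm:low}
Let $e=\nu g$, $k=\lceil\kappa/(\sigma\nu)\rceil$ with $\kappa>0$, and $m=\lfloor k/2\rfloor$. Then
\begin{equation}\label{limit}
\lim_{\kappa\to0}\ \limsup_{\nu\to0}\ \E\Big\lVert\frac{\X\wbar-\Y}\nu-\Pi_\cC g\Big\rVert^2=0.
\end{equation}
In particular, $\nu^{-2}\E\nor{\X\wbar-\Y}^2$ tends to $\mathfrak d(\cC)$ in this limit.
Moreover, the parameters of Theorem~\ref{thm:main} can be chosen so that
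\begin{equation}\label{tight}
\limsup_{\kappa\to0}\ \limsup_{\nu\to0}\ \frac1{\nu^2}\,\frac{\Delta^2}{\sigma k^2}\le\mathfrak d(\cC).
\end{equation}
\end{theorem}

Thus, at low noise, the residual bound in \eqref{new} is attained up to the universal constant, for every $J$, $\X$, $\Y$ and every initialization.

\subsection{A first example: sparse recovery}\label{sec:sparse}
Let $J=\nor\cdot_1$, let $1\le s\le p$ be an integer, and put $L=\log(\mathrm ep/s)$. Assume the restricted isometry property
\begin{equation}\label{rip}
\tfrac12\nor v\le\nor{\X v}\le\nor v\quad\text{for all $v$ with at most $400s$ nonzero entries}.
\end{equation}
A suitably scaled Gaussian matrix satisfies it with high probability when $n\ge CsL$ \citep[Chapter~9]{foucart}.
Write $w_{<\mu}$ for the vector that keeps only the entries of $w$ of modulus less than $\mu$.
For a target $w^\dagger$, let $\mathrm{err}(w)=\nor{w-w^\dagger}+\nor{\X(w-w^\dagger)}$.

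\begin{corollary}[Early stopping for $J=\nor\cdot_1$]\label{cor:sparse}
Assume \eqref{noise} and \eqref{rip}, and let $w^\dagger$ have at most $s$ nonzero entries.
Run \eqref{cp} on the data $\X w^\dagger+e$, with $z_0=0$ and $\tau\ge2\nor{w^\dagger}_\infty$.
Let $k\ge2$, $m=\lfloor k/2\rfloor$, and suppose that
\[
\lambda:=\frac1{\sigma k}\ \ge\ \lambda_0:=5120\,\nu\sqrt L+\frac\delta{\sqrt s}.
\]
Then, for every $\mu\in(0,\tau]$,
\begin{equation}\label{sparse}
\E\,\mathrm{err}(\wbar)\le C\Big(\nu\sqrt s+\delta+\nor{w^\dagger_{<\mu}}+\lambda\sqrt s\,\exp(-c\mu/\lambda)\Big).
\end{equation}
\end{corollary}

Let $w_{\min}$ be the smallest nonzero modulus of an entry of $w^\dagger$. We point out three consequences.
\begin{itemize}
\item If $\nu=0$, the error is $O(\delta)$ after $O((\sigma w_{\min})^{-1}\log(1/\delta))$ iterations, as $\delta\to0$. The bound of \citet{source}, which assumes restricted injectivity in place of \eqref{rip}, is $O(\sqrt\delta)$ after order $1/\delta$ iterations.
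\item If $\delta=0$, $0<\sigma\lambda_0\le1/2$ and $k=\lfloor1/(\sigma\lambda_0)\rfloor$, the error is at most $C\nu\sqrt{sL}$ for every such $w^\dagger$. This is the minimax rate.
\item With the same stopping time, the error is at most $C\nu\sqrt s$ as soon as $w_{\min}\ge C\nu\sqrt L\log L$. This is the rate of an oracle that knows the support.
\end{itemize}
The last rate is out of reach for the Lasso, as follows from the argument of \citet{bellec}.
Precisely, suppose that \eqref{rip} holds, $b=0$, $p\ge Cs$, and $w^\dagger$ has exactly $s$ nonzero entries with $w_{\min}\ge\nu\sqrt L$. Then
\begin{equation}\label{lasso}
\E\inf_{\lambda>0}\mathrm{err}(w^{(\lambda)})\ge c\,\nu\sqrt{sL}.
\end{equation}
We include the short proof in Appendix~\ref{app:sparse}.

\subsection{A second example: total variation}
The gain over Tikhonov regularization can be polynomial in the dimension.

\begin{proposition}[Denoising one jump]\label{prop:tv}
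Let $n\ge3$, $\X=\mathrm{Id}$, $J(w)=\sum_{i<n}|w_i-w_{i+1}|$, $\Y=(1,0,\dots,0)-\frac1n(1,\dots,1)$, $z_0=0$ and $e=\nu g$.
Then $\mathfrak d(\cC)=2$, so the low-noise risk of early stopping is $2\nu^2$. In contrast,
\[
\liminf_{\nu\to0}\ \nu^{-2}\,\E\inf_{\lambda>0}\nor{w^{(\lambda)}-\Y}^2\ge\frac{\lfloor\sqrt n\rfloor-8}{18}.
\]
\end{proposition}

\section{Conclusion}
We proved a stability theorem for the Chambolle--Pock iteration in which the initialization is forgotten at the noiseless speed and Gaussian noise enters through a local complexity.
The residual bound is tight at low noise for every convex regularizer, and it shows that early stopping can be more accurate than the whole Tikhonov path.
Several questions remain.
Our stopping times are chosen a priori, and a data-driven rule with the same guarantees would be useful.
The numerical constants have not been optimized, and we do not know whether the factor $\log L$ in the signal strength condition is needed.
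Finally, the constants of Theorem~\ref{thm:main} are dimension free, but Theorem~\ref{thm:low} and Corollary~\ref{cor:stop}(ii) rely on finite dimension.

\begin{thebibliography}{99}\small
\bibitem[Amelunxen et~al.(2014)]{amelunxen} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
\bibitem[Bellec(2018)]{bellec} P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
\bibitem[Benning and Burger(2013)]{benning} M.~Benning and M.~Burger. Ground states and singular vectors of convex variational regularization methods. \emph{Methods Appl. Anal.}, 20, 2013.
\bibitem[Brinkmann et~al.(2017)]{brinkmann} E.-M. Brinkmann, M.~Burger, J.~Rasch, and C.~Sutour. Bias reduction in variational regularization. \emph{J. Math. Imaging Vision}, 59, 2017.
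\bibitem[Burger et~al.(2007)]{burger} M.~Burger, E.~Resmerita, and L.~He. Error estimation for Bregman iterations and inverse scale space methods in image restoration. \emph{Computing}, 81, 2007.
\bibitem[Chambolle and Pock(2011)]{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem[Colbrook(2022)]{colbrook} M.~J. Colbrook. WARPd: a linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. \emph{SIAM J. Imaging Sci.}, 15, 2022.
\bibitem[Engl et~al.(1996)]{engl} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem[Fan and Guan(2018)]{fan} Z.~Fan and L.~Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.}, 46, 2018.
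\bibitem[Feng and Zhang(2019)]{feng} L.~Feng and C.-H. Zhang. Sorted concave penalized regression. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Fercoq(2022)]{fercoq} O.~Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.
\bibitem[Foucart and Rauhut(2013)]{foucart} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem[Gao et~al.(2025)]{gao} J.~Gao, C.~Molinari, S.~Villa, and J.~Liang. Model consistency of the iterative regularization of dual ascent for low-complexity regularization. arXiv:2504.11254, 2025.
\bibitem[Grasmair et~al.(2011)]{grasmair} M.~Grasmair, M.~Haltmeier, and O.~Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. \emph{Comm. Pure Appl. Math.}, 64, 2011.
\bibitem[He and Yuan(2012)]{heyuan} B.~He and X.~Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. \emph{SIAM J. Imaging Sci.}, 5, 2012.
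\bibitem[Ledoux and Talagrand(1991)]{ledoux} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liang et~al.(2015)]{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Luke and Malitsky(2018)]{luke} D.~R. Luke and Y.~Malitsky. Block-coordinate primal-dual method for the nonsmooth minimization over linear constraints. arXiv:1801.04782, 2018.
\bibitem[Matet et~al.(2017)]{matet} S.~Matet, L.~Rosasco, S.~Villa, and B.~L. Vu. Don't relax: early stopping for convex regularization. arXiv:1707.05422, 2017.
\bibitem[Mirciu et~al.(2026)]{mirciu} D.-E. Mirciu, M.~Benning, and E.~Resmerita. Primal-dual methods and acceleration for Morozov and equality constrained regularization. arXiv:2608.27106, 2026.
\bibitem[Molinari et~al.(2020)]{source} C.~Molinari, M.~Massias, L.~Rosasco, and S.~Villa. Iterative regularization for convex regularizers. arXiv:2006.09859, 2020.
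\bibitem[Molinari et~al.(2022)]{molinari22} C.~Molinari, M.~Massias, L.~Rosasco, and S.~Villa. Iterative regularization for low complexity regularizers. arXiv:2202.00420, 2022.
\bibitem[Ndaoud(2020)]{ndaoud} M.~Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.
\bibitem[Osher et~al.(2016)]{osher} S.~Osher, F.~Ruan, J.~Xiong, Y.~Yao, and W.~Yin. Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.
\bibitem[Oymak and Hassibi(2016)]{oymak} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16, 2016.
\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.~1206. Springer, 1986.
\bibitem[Rockafellar(1976)]{rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14, 1976.
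\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vkr19} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for optimal sparse recovery. In \emph{NeurIPS}, 2019.
\bibitem[Va\v{s}kevi\v{c}ius et~al.(2020)]{vkr20} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. The statistical complexity of early-stopped mirror descent. In \emph{NeurIPS}, 2020.
\bibitem[Vega et~al.(2022)]{vega} C.~Vega, C.~Molinari, L.~Rosasco, and S.~Villa. Fast iterative regularization by reusing data. arXiv:2204.10131, 2022.
\bibitem[Wegel et~al.(2025)]{wegel} T.~Wegel, G.~Kur, and P.~Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426, 2025.
\end{thebibliography}

\appendix

\section{Detailed discussion of related works}\label{app:related}

{\bf $\bullet$ Primal-dual methods with worst case noise.}
The closest results are those of \citet{source,molinari22}, \citet{vega} and \citet{mirciu}, which give a gap of order $\delta$ after order $1/\delta$ steps.
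They cover settings that we do not, such as infinite dimension and inexact proximal steps.
For Bregman iteration, where each step solves a penalized problem, estimates of order $\delta$ go back to \citet{burger}.
Identity \eqref{avg} is standard; see \citet{luke} for an analysis of averaged iterates that allows inconsistent systems.

{\bf $\bullet$ Linear convergence.}
Error bounds imply linear convergence of the exact iteration, see \citet{fercoq}, and such results can be inserted in \eqref{rate}.
Under approximate sharpness, restarted primal-dual schemes reach the noise level in a logarithmic number of steps \citep{colbrook}.
They solve a problem with an explicit constraint on the residual, and measure the noise by its norm.

{\bf $\bullet$ Early stopping with random noise.}
\citet{vkr20} and \citet{wegel} bound the risk of early-stopped mirror descent by offset complexities and localized Gaussian widths, in analogy with constrained least squares.
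We borrow the use of an offset process from this line of work.
In \eqref{Omega} the localization is by the gap $D_\theta$, which vanishes only on a face of $J$, and not by a sublevel set of $J$.
This is what allows rates below those of the penalized estimator.

{\bf $\bullet$ Removal of shrinkage.}
\citet{osher} show that $\ell_1$ Bregman dynamics reach the oracle estimator under the irrepresentable condition and a signal strength condition.
They also observe that averaging the whole path brings the Lasso's shrinkage back, which is the idea behind Section~\ref{sec:shrink}.
Their conclusion includes support recovery. Ours does not, but it allows false variables on the path.
\citet{gao} prove model consistency of dual gradient descent at small noise, for strongly convex and partly smooth $J$.
\citet{brinkmann} remove shrinkage in a second stage, by refitting on a zero set of the Bregman divergence.

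{\bf $\bullet$ Oracle rates and limits of penalization.}
The rate $\nu\sqrt s$ for strong sparse signals is known for nonconvex methods: concave penalties \citep{feng}, hard thresholding \citep{ndaoud} and reparametrized gradient descent \citep{vkr19}.
Corollary~\ref{cor:sparse} does not improve on that rate. It shows that a standard basis pursuit solver attains it.
Low-noise risks of penalized denoisers were computed by \citet{oymak}, and polynomial suboptimality of total variation penalization was shown by \citet{fan}.

\section{Duality and the Chambolle--Pock algorithm}\label{app:cp}
The operator $\cA(w,\theta)=(\partial J(w)+\X^\top\theta)\times\{\Y-\X w\}$ is maximal monotone, with zero set $\cZ$.
If $\alpha=(\gamma+\X^\top\theta,\Y-\X w)$ with $\gamma\in\partial J(w)$, and $z^\circ=(w^\circ,\theta^\circ)\in\cZ$, then
\begin{equation}\label{gap}
\ip\alpha{z-z^\circ}=\ip{\gamma+\X^\top\theta^\circ}{w-w^\circ}\ge D_{\theta^\circ}(w).
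\end{equation}
The optimality condition of the proximal step defining $z^+=Sz$ is
\[
\gamma:=Q(w-w^+)-\X^\top\theta^+\in\partial J(w^+).
\]
Hence $z^+=Sz$ if and only if $M(z-z^+)\in\cA(z^+)$. Pairing with $z^+-z^\circ$ gives
\begin{equation}\label{fejer}
\nor{z^+-z^\circ}_M^2+\nor{z^+-z}_M^2+2\ip{\gamma+\X^\top\theta^\circ}{w^+-w^\circ}=\nor{z-z^\circ}_M^2.
\end{equation}

\begin{lemma}\label{lem:basic}
For all $e,e'\in\R^n$, $t\ge1$ and $\zs\in\cZ$,
\begin{gather}
z_1(e)=z_1(0)-(0,\sigma e),\qquad z_{t+1}(e)=S\big(z_t(e)-(0,\sigma e)\big),\label{step}\\
\nor{z_t(e)-z_t(e')}_M\le\sqrt\sigma\,t\,\nor{e-e'},\label{lip}\\
\nor{z_1(0)-\zs}_M^2+2D_{\thetas}(w_1)\le R^2.\label{first}
\end{gather}
\end{lemma}
\begin{proof}
The iterate $w_1$ does not depend on the data, and for $t\ge1$ we have $2\theta_t-\theta_{t-1}=(\theta_t-\sigma e)+\sigma(\X w_t-\Y)$.
This gives \eqref{step}. Since $S$ is nonexpansive, \eqref{lip} follows by induction.
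Next, $(w_0-w_1)/\tau-\X^\top\theta_0\in\partial J(w_1)$ implies
\[
2D_{\thetas}(w_1)\le\frac{\nor{w_0-\ws}^2-\nor{w_1-\ws}^2}\tau-2\ip{\theta_0-\thetas}{\X w_1-\Y}.
\]
Expanding the square gives
\[
\nor{z_1(0)-\zs}_M^2=\frac{\nor{w_1-\ws}^2}\tau+\frac{\nor{\theta_0-\thetas}^2}\sigma+2\ip{\theta_0-\thetas}{\X w_1-\Y}.
\]
The sum of these two relations is \eqref{first}.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Lemmas}
\begin{lemma}\label{lem:omega}
Let $\theta,\theta'\in\Theta$ and $T>0$.
\begin{enumerate}
\item[(a)] $\Omega_T(\theta,\cdot)^2$ is convex, and $\Omega_T(\theta,\cdot)$ is $1$-Lipschitz.
\item[(b)] $\Omega_T(\theta,e)\le\Omega_T(\theta',e)+\nor{\theta-\theta'}/T$, and \eqref{Omegadist} holds.
\item[(c)] If $u_1,\dots,u_l\in\R^p$, $\sigma l\le T$ and $U=\sigma\sum_t(\X u_t-\Y)$, then
\[
\ip eU\le\frac T2\Omega_T(\theta,e)^2+\frac{\nor U^2}{2T}+\frac\sigma T\sum_tD_\theta(u_t).
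\]
\end{enumerate}
\end{lemma}
\begin{proof}
The supremum in \eqref{Omega} is nonnegative (take $w=\ws$), is at most $\nor e^2$, and is a supremum of affine functions of $e$.
Let $v=\X w-\Y$ and $\beta\in(0,1)$. Testing \eqref{Omega} at $\ws+\beta(w-\ws)$ and using the convexity of $D_\theta$, we get
$2\ip ev-\beta\nor v^2-\frac2TD_\theta(w)\le\Omega_T(\theta,e)^2/\beta$.
Also $2\ip{e'-e}v-(1-\beta)\nor v^2\le\nor{e'-e}^2/(1-\beta)$. Adding,
\[
\Omega_T(\theta,e')^2\le\frac{\Omega_T(\theta,e)^2}\beta+\frac{\nor{e'-e}^2}{1-\beta}.
\]
The infimum over $\beta$ is $(\Omega_T(\theta,e)+\nor{e'-e})^2$, which proves (a).

Since $D_\theta(w)=D_{\theta'}(w)+\ip{\theta-\theta'}v$, we have $\Omega_T(\theta,e)=\Omega_T(\theta',e-(\theta-\theta')/T)$.
Together with (a) and $\Omega_T(\theta',\cdot)\le\nor\cdot$, this proves (b).

For (c), test \eqref{Omega} at the convex combination $w=\ws+\frac\sigma T\sum_t(u_t-\ws)$.
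It satisfies $\X w-\Y=U/T$ and $D_\theta(w)\le\frac\sigma T\sum_tD_\theta(u_t)$.
\end{proof}

The next lemma is a classical form of the Maurey--Pisier argument \citep{pisier}.

\begin{lemma}\label{lem:convex}
Let $\xi\sim\mathcal N(0,\nu^2\mathrm{Id})$, let $F\colon\R^n\to\R^n$ be $1$-Lipschitz with $\E F(\xi)=0$, and let $\Psi\colon\R^n\to[0,\infty)$ be convex. Then $\E\Psi(F(\xi))\le\E\Psi(\xi)$.
\end{lemma}
\begin{proof}
The case $\nu=0$ is trivial, so by scaling let $\nu=1$.
Let $B,B'$ be independent Brownian motions in $\R^n$, and let $H_t$ be the Jacobian of $x\mapsto\E F(x+\sqrt{1-t}\,\xi)$ at $B_t$.
Then $\nor{H_t}_{\rm op}\le1$, and It\^o's formula gives $F(B_1)=\int_0^1H_t\,dB_t$.
Put $F'=\int_0^1(\mathrm{Id}-H_tH_t^\top)^{1/2}dB'_t$.
By L\'evy's characterization, $F(B_1)+F'$ is standard Gaussian.
Since $\E[F'\mid B]=0$, Jensen's inequality concludes the proof.
\end{proof}

\subsection{Preliminary estimates}
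From now on $T=256\sigma k$. The following lemma is deterministic.

\begin{lemma}[Block estimate]\label{lem:window}
Let $1\le i\le k$, $e,\zeta\in\R^n$ and $z^\circ\in\cZ$. For $t\ge i$, set
\[
\phi_t=\sigma\big(i\zeta+(t-i)e\big),\qquad\tilde z_t=(w_t,\eta_t):=z_t(e)+(0,\phi_t).
\]
Let $a=\nor{\tilde z_i-z^\circ}_M$ and $Y=16\sqrt\sigma\,k\max\{\Omega_T(\theta^\circ,v):v\in\{\pm e,\pm\zeta\}\}$.
Then $\eta_t-\eta_{t-1}=\sigma(\X w_t-\Y)$ for $t>i$, and for $i\le l\le k$,
\begin{gather}
\nor{\tilde z_l-z^\circ}_M^2\le2(a^2+Y^2),\qquad\sum_{t=i+1}^lD_{\theta^\circ}(w_t)\le a^2+Y^2,\label{energy}\\
\nor{\tilde z_l-S^{l-i}\tilde z_i}_M\le\sqrt{l/k}\,\big(a/4+2Y\big).\label{shadow}
\end{gather}
\end{lemma}
\begin{proof}
The identity for $\eta_t$ is immediate. By \eqref{step}, for $t>i$,
\begin{equation}\label{incl}
M(\tilde z_{t-1}-\tilde z_t)+(\X^\top\phi_t,0)\in\cA(\tilde z_t).
\end{equation}

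\emph{Step 1: the perturbation term.}
Let $(u_t,\vartheta_t)_{i\le t\le l}$ be any sequence that stays within $M$-distance $P$ of $z^\circ$ and satisfies $\vartheta_t-\vartheta_{t-1}=\sigma(\X u_t-\Y)$.
Let $G=\sum_{t=i+1}^lD_{\theta^\circ}(u_t)$.
Write $\phi_t=\sigma\sum_{q=1}^tv_q$, with $v_q=\zeta$ for $q\le i$ and $v_q=e$ for $q>i$. Exchanging the sums,
\[
\sum_{t=i+1}^l\ip{\phi_t}{\X u_t-\Y}=\sum_{q=1}^l\ip{v_q}{\vartheta_l-\vartheta_{\max(i,q-1)}}.
\]
Each difference on the right is a vector $U$ as in Lemma~\ref{lem:omega}(c), with $\nor U^2\le4\sigma P^2$.
Applying that bound with $\pm v_q$ to each of the $l$ terms gives
\begin{equation}\label{pert}
2\,\Big|\sum_{t=i+1}^l\ip{\phi_t}{\X u_t-\Y}\Big|\le\frac lk\Big(Y^2+\frac{2P^2+G}{128}\Big).
\end{equation}

\emph{Step 2: comparison with the saddle-point.}
Let $P=\max_{i\le t\le k}\nor{\tilde z_t-z^\circ}_M$ and $G_l=\sum_{t=i+1}^lD_{\theta^\circ}(w_t)$. Both are finite.
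Pair \eqref{incl} with $\tilde z_t-z^\circ$, use \eqref{gap}, and sum over $t$. With \eqref{pert},
\[
\nor{\tilde z_l-z^\circ}_M^2+2G_l\le a^2+2\sum_{t=i+1}^l\ip{\phi_t}{\X w_t-\Y}\le a^2+Y^2+\frac{P^2}{64}+\frac{G_l}{128}.
\]
Maximizing over $l$ gives $P^2\le\frac{64}{63}(a^2+Y^2)$. Then $\frac{255}{128}G_l\le\frac{64}{63}(a^2+Y^2)$, and \eqref{energy} follows.

\emph{Step 3: comparison with the exact orbit.}
Let $z'_t=(w'_t,\theta'_t)=S^{t-i}\tilde z_i$.
By \eqref{fejer} and \eqref{gap}, this sequence satisfies the hypotheses of Step~1 with $P=a$ and $G\le a^2/2$.
Compare \eqref{incl} with $M(z'_{t-1}-z'_t)\in\cA(z'_t)$, use the monotonicity of $\cA$, and sum over $t$:
\[
\nor{\tilde z_l-z'_l}_M^2\le2\sum_{t=i+1}^l\ip{\phi_t}{(\X w_t-\Y)-(\X w'_t-\Y)}.
\]
Apply \eqref{pert} to both sequences, and use \eqref{energy}. The right-hand side is at most
\[
\frac lk\Big(2Y^2+\frac{5(a^2+Y^2)+\frac52a^2}{128}\Big)\le\frac lk\Big(\frac{a^2}{16}+3Y^2\Big),
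\]
which proves \eqref{shadow}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:stop}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--3 we work with the iterates $z_t=z_t(\xi)$. Define
\[
\chi=32\sqrt\sigma\,k\omega,\qquad
\hat z_t=(w_t,\E\theta_t),\qquad
\zeta_t=\frac{\E\theta_t-\theta_t}{\sigma t},\qquad
u_t=\nor{d(\hat z_t)}_{L^2}.
\]
Let $x_t=(\nor{\hat z_t-\zs}_M-2r)_+$ be the distance from $\hat z_t$ to $\cB_r$.

\emph{Step 1: size of the perturbation.}
By \eqref{lip}, $\pm\zeta_t$ are centered $1$-Lipschitz functions of $\xi$.
Suppose that Lemma~\ref{lem:window} is applied with $e=\xi$, $\zeta\in\{\xi,\zeta_i\}$ and a \emph{deterministic} $\theta^\circ\in\Theta_r$.
By Lemmas~\ref{lem:omega}(a) and~\ref{lem:convex}, each of the four terms in the maximum defining $Y$ has second moment at most $\omega^2$. Hence
\begin{equation}\label{Ybound}
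\nor Y_{L^2}\le\chi.
\end{equation}

\emph{Step 2: localization.}
Take $\zeta=e=\xi$ and $z^\circ=\zs$. Then $\tilde z_t=z_t+(0,\sigma t\xi)$ for any $i$, and $\tilde z_1=z_1(0)$.
By \eqref{first} and \eqref{shadow} with $i=1$,
\[
\nor{\tilde z_j-z_j(0)}_M\le R\sqrt{(j-1)/k}+2Y.
\]
Here the left-hand side vanishes if $j=1$, and $j/16\le j-1$ otherwise.
So $\nor{\tilde z_j-\zs}_M\le r+2Y$, and \eqref{energy} with $i=j$ gives $\nor{\tilde z_t-\zs}_M\le\sqrt2(r+3Y)$ for $j\le t\le k$.
The primal part of $\hat z_t-\zs$ obeys the same bound.
Since $\E\theta_t=\E\eta_t$, its dual part has $M$-norm at most $\sqrt2(r+3\chi)$.
Thus $\nor{\hat z_t-\zs}_M\le2r+5(Y+\chi)$, and
\begin{equation}\label{local}
\nor{x_t}_{L^2}\le10\chi\quad(j\le t\le k),\qquad u_j\le2r+10\chi.
\end{equation}

\emph{Step 3: contraction.}
Let $j\le i\le m$. Take $e=\xi$ and $\zeta=\zeta_i$, so that $\tilde z_i=\hat z_i$.
Let $w^\circ$ be the projection of $w_i$ onto $\cW$ in the metric $Q$, and let $\theta^\circ=\Pi_{\Theta_r}(\E\theta_i)$, which is deterministic.
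The point $\Pi_\Theta(\E\theta_i)$ is no farther from $\thetas$ than $\E\theta_i$ is. Moving it towards $\thetas$ by at most $\sqrt\sigma x_i$ therefore brings it into $\Theta_r$. Consequently
\begin{equation}\label{abound}
a=\nor{\hat z_i-z^\circ}_M\le d(\hat z_i)+x_i.
\end{equation}
Apply \eqref{rate} at the projection of $\hat z_i$ onto $\cB_r$. Since $S$ and $d$ are $1$-Lipschitz,
\[
d(S^N\hat z_i)\le\tfrac14d(\hat z_i)+\varepsilon+\tfrac54x_i.
\]
If $i+N\le m$, combining this with \eqref{shadow} and \eqref{abound} yields
\[
d(\tilde z_{i+N})\le\tfrac12d(\hat z_i)+\varepsilon+\tfrac32x_i+2Y.
\]
Now $\E\phi_{i+N}=0$, so $\E\eta_{i+N}=\E\theta_{i+N}$.
Because $\cZ$ is a product and $M$ is block diagonal, $d(w,\eta)^2$ is the sum of a function of $w$ and a convex function of $\eta$.
Jensen's inequality therefore gives $u_{i+N}\le\nor{d(\tilde z_{i+N})}_{L^2}$.
With \eqref{Ybound} and \eqref{local},
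\[
u_{i+N}\le\tfrac12u_i+\varepsilon+17\chi.
\]
Let $q=\lfloor(m-j)/N\rfloor$ and fix from now on $i=j+qN\le m$. Iterating,
\[
u_i\le2^{-q}(2r+10\chi)+2\varepsilon+34\chi\le C\Delta.
\]

\emph{Step 4: the average.}
Keep the $\zeta_i$ and $z^\circ$ built in Step~3 from $z_i(\xi)$, and apply Lemma~\ref{lem:window} to the actual iterates, with $e=\xi+b$.
Compared with Step~3, $a$ increases by at most $\sqrt\sigma k\delta$, by \eqref{lip}. Also $Y$ increases by at most $16\sqrt\sigma k\delta$, by Lemma~\ref{lem:omega}(a).
Hence $\E(a^2+Y^2)\le C\Delta^2$.
We have $\X\wbar-\Y=(\eta_k-\eta_m)/(\sigma(k-m))$ and $k-m\ge k/2$. So \eqref{energy} and the convexity of the gap give
\[
\nor{\X\wbar-\Y}^2\le\frac{32(a^2+Y^2)}{\sigma k^2},\qquad
D_{\theta^\circ}(\wbar)\le\frac{2(a^2+Y^2)}k.
\]
Taking expectations proves \eqref{newgap} and the first part of \eqref{new}.
The second part follows from $D_{\thetas}(w)\le D_{\theta^\circ}(w)+2\sqrt\sigma\,r\nor{\X w-\Y}$.
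\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
If $\nu=0$ then $\omega=0$. For (i), take $j=1$, $r=R$ and $\varepsilon=2R$, so that $\Delta=O(1)$.

For (ii), take $\zs=z^\infty$ and, for $k\ge6$, $j=\lceil\sqrt k\rceil\le m$.
Let $r=r_k$ be the right-hand side of \eqref{radius}, and let $\varepsilon=2r_k$. Then $r_k\to0$ as $k\to\infty$.
Let $k(\delta)$ be the smallest $k\ge6$ with $r_k\le k\delta$.
For every $\kappa>0$, the integer $\lceil\kappa/\delta\rceil$ satisfies this inequality when $\delta$ is small. Hence $k(\delta)\delta\to0$.
At $k=k(\delta)$ both $r$ and $\Delta$ are $O(k\delta)$, so \eqref{new} gives a residual $O(\delta)$ and a gap $O(k\delta^2)=o(\delta)$.

For (iii), take $j=1$ and note that
\begin{equation}\label{floor}
2^{-\lfloor(m-1)/N\rfloor}\le6\cdot2^{-k/(2N)}\qquad\text{when }m=\lfloor k/2\rfloor.
\end{equation}
The condition on $k$ then gives $\Delta\le7\sqrt\sigma k\bar\delta$.
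\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
The cone $\cC$ is the polar of the convex cone $K=\bigcup_{t>0}(\theta^\infty-\Theta)/t$, and the sets in this union increase as $t\downarrow0$.
Put $j=\lceil\sqrt k\rceil$. Below, $o(1)$ refers to $\nu\to0$ with $\kappa$ fixed.
In that limit $j\to\infty$ and $j\nu\to0$, and we may assume $j\le m$ and $\kappa\le\sigma\nu k\le2\kappa$.

\emph{Step 1: the iterates stay close to $\cZ$.}
Fix $g\in\R^n$. By \eqref{lip}, the iterates $z_1,\dots,z_k$ lie in a compact set independent of $\nu$.
For $j\le t\le k$, \eqref{step} gives $\nor{z_t-S^{j-1}z_{t-j+1}}_M\le\sqrt\sigma j\nu\nor g$.
Since $d(S^{j-1}\cdot)\to0$ uniformly on compact sets, $\max_{j\le t\le k}d(z_t)=o(1)$.

\emph{Step 2: comparison with a moving saddle-point.}
Let $f=\Pi_\cC g$ and $\beta\in(0,1)$.
By Moreau's decomposition, $g-f$ lies in the closure of $K$ and is orthogonal to $f$.
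Choose $v\in K$ with $\nor{g-f-v}\le\beta$. Then $|\ip fv|\le\beta\nor g$ and $\nor v\le\nor g+1$.
If $\kappa$ is small enough, $z^\circ_t=z^\infty-(0,\sigma\nu tv)$ belongs to $\cZ$ for all $0\le t\le k$.
Let $h_t=\nor{z_t-z_t^\circ}_M$, and write $C_g$ for constants depending only on $\nor g$.
By \eqref{lip}, $h_j=o(1)$ and $\nor{\theta_t-\theta_t^\circ}\le C_g\kappa+o(1)$, uniformly in $j\le t\le k$.
Using \eqref{step} and $Sz^\circ_{t+1}=z^\circ_{t+1}$, for $t<k$,
\[
h_{t+1}^2\le\nor{z_t-z_t^\circ-(0,\sigma\nu(g-v))}_M^2
=h_t^2-2\nu\ip{g-v}{\theta_t-\theta_t^\circ}+\sigma\nu^2\nor{g-v}^2.
\]
As $f\in\cC$, we have $-\ip f{\theta_t-\theta^\infty}\le\nor f\dist(\theta_t,\Theta)$, which is $o(1)$ by Step~1. Therefore, for $j\le t\le k$,
\[
-\ip{g-v}{\theta_t-\theta^\circ_t}\le-\ip f{\theta_t-\theta^\infty}-\sigma\nu t\ip fv+\beta\nor{\theta_t-\theta_t^\circ}\le C_g\kappa\beta+o(1).
\]
Summing at most $k$ steps gives $\max_{j\le t\le k}\sigma h_t^2\le C_g\kappa^2\beta+o(1)$. By \eqref{avg},
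\[
\frac{\X\wbar-\Y}\nu=g-v+\frac{(\theta_k-\theta_k^\circ)-(\theta_m-\theta_m^\circ)}{\sigma\nu(k-m)},
\]
and the denominator is at least $\kappa/2$. So the left-hand side is within $\beta+C_g\sqrt\beta+o(1)$ of $f$.
Since $\beta$ is arbitrary, the iterated limit in \eqref{limit} holds for each fixed $g$.
By \eqref{avg} and \eqref{lip},
\[
\nu^{-1}\nor{\X\wbar-\Y}\le4\nor g+\frac2\kappa\nor{\theta_k(0)-\theta_m(0)},
\]
where the last term is deterministic and $o(1)$.
The reverse Fatou lemma, applied first in $\nu$ and then in $\kappa$, proves \eqref{limit}.

\emph{Step 3: proof of \eqref{tight}.}
Take $\zs=z^\infty$, equality in \eqref{radius}, and $\varepsilon=2r$. Then $r=o(1)$. By Lemma~\ref{lem:omega}(b),
\[
\frac\Delta{\sqrt\sigma k\nu}\le\frac{3\sqrt\sigma r}\kappa+\frac\omega\nu
\le\Big\lVert\dist\Big(g,\frac{\theta^\infty-\Theta}{T\nu}\Big)\Big\rVert_{L^2}+o(1),
\qquad256\kappa\le T\nu\le512\kappa.
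\]
As $t\downarrow0$, $\dist(g,(\theta^\infty-\Theta)/t)$ decreases to $\dist(g,K)=\nor{\Pi_\cC g}$, and it is at most $\nor g$.
Dominated convergence concludes the proof.
\end{proof}

\subsection{Proofs for sparse recovery}\label{app:sparse}
\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Fix $\mu\in(0,\tau]$. Let $\ws=w^\dagger-w^\dagger_{<\mu}$, with support $I$, and let $\Y=\X\ws$.
The data equal $\Y+\xi+b'$, where $\nor{b'}\le\delta+\nor{w^\dagger_{<\mu}}$.
We apply Theorem~\ref{thm:main} to this decomposition.
Put $h=200s$. By \eqref{rip}, $\nor\X_{\rm op}\ge1/2$, so $\sigma\mu\le\sigma\tau<4$.

\emph{Step 1: certificates.}
We use the standard inequality
\begin{equation}\label{nsp}
\nor v\le2\nor{\X v}+3\nor{v_{\Gamma^c}}_1/\sqrt h\qquad(v\in\R^p,\ |\Gamma|\le h).
\end{equation}
To prove it, split $\Gamma^c$ into blocks $\Gamma_1,\Gamma_2,\dots$ of size $h$ (the last possibly smaller), by decreasing modulus of the entries of $v$.
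Then $\sum_{l\ge2}\nor{v_{\Gamma_l}}\le\beta:=\nor{v_{\Gamma^c}}_1/\sqrt h$, and \eqref{rip} gives $\nor{v_{\Gamma\cup\Gamma_1}}\le2(\nor{\X v}+\beta)$.

By \eqref{nsp} with $\Gamma=I$,
\[
\nor{\ws+v}_1-\nor\ws_1\ge\nor{v_{I^c}}_1-\sqrt s\nor v\ge-2\sqrt s\nor{\X v}.
\]
So $\ws$ minimizes $\nor w_1+2\sqrt s\nor{\X w-\Y}$, and the optimality condition provides $\thetas$ with $(\ws,\thetas)\in\cZ$ and $\nor\thetas\le2\sqrt s$.
Also $\sigma\nor\ws^2/\tau\le\sigma\tau s/4\le s$. Hence we may take $j=1$ and $r=\sqrt{5s/\sigma}\ge R$.

Every $\theta\in\Theta_r$ has $\nor\theta\le7\sqrt s$.
The set $\Gamma(\theta)=\{i:|\X_i^\top\theta|\ge1/2\}$ contains $I$ and has at most $196s$ elements.
Indeed, a subset $\Gamma'$ of size $196s+1$ would satisfy $|\Gamma'|/4\le\nor{\X_{\Gamma'}^\top\theta}^2\le49s$, by \eqref{rip}.
Since $D_\theta(w)=\sum_i(|w_i|+w_i\X_i^\top\theta)$, we obtain from \eqref{nsp}, for all $w$ and $\theta\in\Theta_r$,
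\begin{equation}\label{norm}
D_\theta(w)\ge\tfrac12\nor{w_{\Gamma(\theta)^c}}_1,\qquad
\nor{w-\ws}\le2\nor{\X w-\Y}+D_\theta(w)/\sqrt s.
\end{equation}
This is a uniform version of an inequality of \citet{grasmair}. It implies $\cW=\{\ws\}$.

\emph{Step 2: $\omega\le41\nu\sqrt s$.}
We may assume $\nu>0$. Fix $\theta\in\Theta_r$ and $\Gamma=\Gamma(\theta)$, and set
\[
\ell=\frac1{4T}\ge5\nu\sqrt L,\qquad
U^2=\nor{\X_\Gamma^\top\xi}^2+\sum_{i\notin\Gamma}(|\X_i^\top\xi|-\ell)_+^2.
\]
Each $\X_i^\top\xi$ is centered Gaussian with variance at most $\nu^2$. Thus
\[
\E U^2\le196s\nu^2+2p\nu^2\exp(-\ell^2/2\nu^2)\le h\nu^2,
\]
and $U\le\nu\sqrt{2h}$ with probability at least $1/2$.
For $v=w-\ws$ we have $\ip\xi{\X v}\le U\nor v+\ell\nor{v_{\Gamma^c}}_1$.
By \eqref{nsp} and \eqref{norm}, the expression maximized in \eqref{Omega} is at most
\[
4U\nor{\X v}-\nor{\X v}^2+\big(6U/\sqrt h-2\ell\big)\nor{v_{\Gamma^c}}_1.
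\]
On the event above, the last coefficient is negative, and so $\Omega_T(\theta,\xi)\le2U\le40\nu\sqrt s$.
By Gaussian concentration \citep{ledoux}, a $1$-Lipschitz function of $\xi$ exceeds its median by more than $x$ with probability at most $\frac12\exp(-x^2/2\nu^2)$.
Therefore $\nor{\Omega_T(\theta,\xi)}_{L^2}\le40\nu\sqrt s+\nu$.

\emph{Step 3: \eqref{rate} holds with $\varepsilon=0$ and $N=\lceil62/(\sigma\mu)\rceil$.}
Let $z\in\cB_r$. Then $z^+=Sz\in\cB_r$, and the projection $z^\circ=(\ws,\theta^\circ)$ of $z$ onto $\cZ$ has $\theta^\circ\in\Theta_r$.
With $\gamma\in\partial J(w^+)$ as in \eqref{fejer}, put
\[
\rho=\nor{z^+-z}_M,\qquad\Sigma=\ip{\gamma+\X^\top\theta^\circ}{w^+-\ws}\ge D_{\theta^\circ}(w^+).
\]
By \eqref{fejer},
\begin{equation}\label{descent}
\rho^2+2\Sigma\le d(z)^2-d(z^+)^2\le20s/\sigma.
\end{equation}
For the primal part, $\nor{\X w^+-\Y}\le\rho/\sqrt\sigma$. So \eqref{norm} and \eqref{descent} give
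\begin{equation}\label{primal}
\frac{\nor{w^+-\ws}^2}\tau\le\frac{8\rho^2}{\sigma\tau}+\frac{2\Sigma^2}{\tau s}\le\frac{8\rho^2+20\Sigma}{\sigma\tau}.
\end{equation}

For the dual part, let $F=\partial J(\ws)$ and $\theta'=\Pi_\Theta(\theta^+)$, which belongs to $\Theta_r$.
The set $\Theta$ is the preimage of the polyhedron $F$ under $-\X^\top$.
Hence $\theta^+-\theta'=-\X v$ for a vector $v$ normal to $F$ at $-\X^\top\theta'$.
Such a vector is supported in $\Gamma(\theta')$, so $\nor v\le2\nor{\X v}$.
For every $\gamma'\in F$,
\[
\nor{\X v}^2=\ip v{\X^\top\theta'-\X^\top\theta^+}\le\ip v{-\X^\top\theta^+-\gamma'}.
\]
Therefore $\dist(\theta^+,\Theta)\le2\dist(-\X^\top\theta^+,F)$.
Next, $\nor{\gamma+\X^\top\theta^+}=\nor{Q(w-w^+)}\le\rho/\sqrt\tau$.
It remains to bound $\dist(\gamma,F)^2=\sum_{i\in I}(\gamma_i-\sign\ws_i)^2$.
Each coordinate contributes a nonnegative term to $\Sigma$.
If $i\in I$ and $\gamma_i\ne\sign\ws_i$, then $w_i^+\ws_i\le0$, so this term is at least $\mu|\gamma_i-\sign\ws_i|\ge\frac\mu2(\gamma_i-\sign\ws_i)^2$.
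Thus $\dist(\gamma,F)^2\le2\Sigma/\mu$, and
\begin{equation}\label{dual}
\frac{\dist(\theta^+,\Theta)^2}\sigma\le\frac{8\rho^2}{\sigma\tau}+\frac{16\Sigma}{\sigma\mu}.
\end{equation}

Adding \eqref{primal} and \eqref{dual}, and using $Q\preceq\tau^{-1}\mathrm{Id}$ and $\mu\le\tau$, we get $d(z^+)^2\le\frac{18}{\sigma\mu}(\rho^2+2\Sigma)$.
By \eqref{descent} and $\sigma\mu<4$,
\[
d(z^+)^2\le\frac{d(z)^2}{1+\sigma\mu/18}\le\exp(-\sigma\mu/22)\,d(z)^2.
\]
Since $62/44>\log4$, the claim follows. Note that $N\le66/(\sigma\mu)$.

\emph{Step 4: conclusion.}
Let $\mathcal E_\mu$ be the bracket in \eqref{sparse}, with $c=(\log2)/132$.
Steps 1--3 and \eqref{floor} give $\Delta\le C\sqrt\sigma k\,\mathcal E_\mu$.
Theorem~\ref{thm:main} then yields $\E\nor{\X\wbar-\Y}\le C\mathcal E_\mu$ and $\E D_{\theta^\circ}(\wbar)\le C\mathcal E_\mu^2/\lambda$ for some $\theta^\circ\in\Theta_r$.
By \eqref{norm} and $\mathrm{err}(\ws)\le2\nor{w^\dagger_{<\mu}}$,
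\[
\E\,\mathrm{err}(\wbar)\le C\mathcal E_\mu\Big(1+\frac{\mathcal E_\mu}{\lambda\sqrt s}\Big).
\]
The left-hand side does not depend on $\mu$, so we may replace $\mathcal E_\mu$ by its infimum over $\mu\in(0,\tau]$.
Letting $\mu\to0$ shows that this infimum is at most $3\lambda\sqrt s$, and \eqref{sparse} follows.
\end{proof}

\begin{proof}[Proof of \eqref{lasso}]
Let $I$ be the support of $w^\dagger$, $v=w^{(\lambda)}-w^\dagger$ and $H=\max_{|I'|=s}\nor{\X_{I'}^\top\xi}$.
Optimality gives $\X^\top(\xi-\X v)\in\lambda\,\partial J(w^{(\lambda)})$, so $H\le\nor{\X v}+\lambda\sqrt s$.
If $\nor v<w_{\min}\sqrt{s/2}$, then $w^{(\lambda)}$ is nonzero on at least half of $I$, so $\lambda\sqrt{s/2}\le\nor{\X_I^\top\xi}+\nor{\X v}$.
Hence, for all $\lambda$ simultaneously,
\[
\mathrm{err}(w^{(\lambda)})\ge\min\Big\{w_{\min}\sqrt{s/2},\ \tfrac13\big(H-\sqrt2\nor{\X_I^\top\xi}\big)\Big\}.
\]
There are at least $(p/4s)^{s/2}$ sets of size $s$ whose pairwise intersections have fewer than $s/2$ elements \citep[Chapter~10]{foucart}.
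By \eqref{rip}, the images under $\X$ of their normalized indicators are at mutual distance at least $1/2$.
Sudakov's minoration \citep{ledoux} gives $\E H\ge c\nu\sqrt{sL}$.
Moreover, $\mathrm{Var}\,H\le\nu^2$ and $\E\nor{\X_I^\top\xi}^2\le s\nu^2$.
For $p\ge Cs$, the minimum above is therefore at least $c\nu\sqrt{sL}$ with probability at least $1/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tv}}
\begin{proof}
Let $(\nabla w)_i=w_i-w_{i+1}$, so that $(\nabla^\top u)_i=u_i-u_{i-1}$ with $u_0=u_n=0$. The set
\[
\Theta=\{-\nabla^\top u:u_1=1,\ \nor u_\infty\le1\}
\]
has dimension $n-2$.
Let $\bar u_i=(n-i)/(n-1)$ and $\rho=n/(n-1)$. Then $\rho\Y=\nabla^\top\bar u\in\partial J(\Y)$; that is, $\Y$ is a singular vector in the sense of \citet{benning}.
It follows that $\prox_{\tau J}(\alpha\Y)=\sign(\alpha)(|\alpha|-\tau\rho)_+\Y$ for all $\alpha\in\R$, so the exact iterates are multiples of $\Y$.
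Every certificate has first entry $-1$, hence $\theta^\infty=-\rho\Y$.
Since $|\bar u_i|<1$ for $i\ge2$, this point is in the relative interior of $\Theta$, and $\mathfrak d(\cC)=2$.

For the Tikhonov estimator, let $v=w^{(\lambda)}-\Y$.
Then $e-v=\lambda\nabla^\top u$ for some $u\in\partial\nor\cdot_1(\nabla w^{(\lambda)})$.
If $\nor v^2<1/2$, then $(\nabla w^{(\lambda)})_1>0$, so $u_1=1$ and $\lambda=e_1-v_1$.
Let $q=\lfloor\sqrt n\rfloor$, and let $\Pi$ be the projection onto the span of the indicators of $q$ disjoint intervals of length $q$.
The sum of $\nabla^\top u$ over an interval has modulus at most $2$, so $\nor{\Pi\nabla^\top u}\le2$.
Thus $\nor{\Pi e}\le\nor v+2\lambda\le3\nor v+2|e_1|$. In all cases,
\[
\nu^{-2}\inf_{\lambda>0}\nor{w^{(\lambda)}-\Y}^2\ge\min\Big\{\frac1{2\nu^2},\ \frac{(\nor{\Pi g}^2-8g_1^2)_+}{18}\Big\}.
\]
Since $\E\nor{\Pi g}^2=q$, Fatou's lemma gives the claim.
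\end{proof}

\end{document}
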